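# The Number of Corrections Needed to Solve Robust LMIs Without Strong Feasibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic algorithms for robust linear matrix inequalities (LMIs) ignore the samples that the current iterate satisfies and make a correction on the others. We determine how many corrections such algorithms need when the constraints are accessible only by sampling and nothing is assumed beyond feasibility in a known compact convex set. Let $m$ be the number of variables, $p$ the admissible probability of violation, and $\Lambda=\ln(1/p)$. For fixed $m$ and fixed LMI order $n\ge2$, the optimal worst-case expected number of corrections is $\Theta(\Lambda^m/(\ln\Lambda)^{m-1})$ as $p\to0$. For all $m$ and $p\le1/(2m)$, we determine it up to constants in the exponent. It is subpolynomial in $1/p$, but it is not polynomial in $m$ and $\Lambda$, even for linear inequalities. The upper bounds come from a new algorithm, which also handles a convex objective. The lower bounds hold for all algorithms of this type, with unlimited memory and computation.**

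***Index Terms*—Constraint generation, linear matrix inequalities (LMIs), lower complexity bounds, robust semidefinite programming, stochastic algorithms.**

## I. Introduction

This note concerns the robust feasibility problem

$$\text{Find }x\in\mathcal X\text{ such that }F(x,\Delta)=F_0(\Delta)+\sum_{i=1}^m x_iF_i(\Delta)\preceq0,\qquad\forall\Delta\in\mathbf\Delta \tag{1}$$

where $\mathcal X\subset\mathbb R^m$ is compact and convex, and the $F_i(\Delta)$ are symmetric of order $n$. The uncertainty $\Delta$ is random, and

$$V(x)=\Pr\{F(x,\Delta)\not\preceq0\}$$

is the probability of violation. We look for a point with $V(x)\le p$. If $\Delta$ is uniform on $N_v$ values and $p<1/N_v$, such a point solves (1) exactly.

Calafiore and Polyak [7] proposed to draw samples of $\Delta$ one at a time and to correct the iterate only when it violates the sample. If the feasible set contains a ball of radius $\varepsilon$ within distance $R$ of the starting point, their method makes $O(R^2/\varepsilon^2)$ corrections. They noted that it can fail without this *strong feasibility* condition. They also asked for extensions to optimization and to convex matrix inequalities.

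Later methods kept the scheme and changed the correction rule [6], [12], [16]. The ellipsoid rule needs $O(m^2\ln(R/\varepsilon))$ corrections, and the center-of-gravity rule [14] needs $O(m\ln(R/\varepsilon))$. Renegar and Zhou [17] dispense with the ball but allow a tolerance in the constraints, on which their bound then depends. The bounds in terms of $R/\varepsilon$ would remain valid if an adversary chose the violated constraints. It is therefore natural to ask whether the randomness of these constraints can replace strong feasibility, and at what price.

Several results suggest a price polynomial in $m$ and $\Lambda=\ln(1/p)$. A method that also stores the satisfied samples, as in the scenario approach [5], changes its solution $O(m(1+\Lambda))$ times on average (Section V-B). Clarkson's algorithm [8] makes a comparable number of changes, but it reweights the entire list of constraints. In learning theory, polylogarithmically many random counterexamples suffice if the finite class and the distribution are known [2], or if hypotheses outside the class may be queried [10]. None of these settings is that of [7]. In the other direction, lower bounds of order $\ln^2N_v$ and $\ln^mN_v$ are known for one particular memoryless pivoting rule [9], [15].

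We answer the question for the whole class of algorithms. Let $M_n(m,p)$ be the optimal worst-case expected number of corrections for LMIs of order at most $n$, as defined in Section II. Let $M_\infty(m,p)$ be the same quantity for arbitrary closed convex constraints. For fixed $m$ and fixed finite $n\ge2$,

$$M_n(m,p)=\Theta\!\left(\frac{\Lambda^m}{(\ln\Lambda)^{m-1}}\right),\qquad p\to0. \tag{2}$$

To describe the dependence on the dimension, put

$$\phi=\begin{cases}\sqrt{\Lambda\ln(em^2/\Lambda)},&\Lambda\le m^2\\ m\ln(e\Lambda/m^2),&\Lambda\ge m^2.\end{cases}$$

There are absolute constants $c_0,C_0>0$ such that, for all $m$ and $p\le1/(2m)$,

$$c_0e^{c_0\phi}-1\le M_2(m,p)\le M_\infty(m,p)\le e^{C_0\phi}. \tag{3}$$

For $\Lambda\le m^2$, the lower bound in (3) holds already for scalar linear inequalities.

Thus randomness does replace strong feasibility: the number of corrections is subpolynomial in $1/p$, whatever the geometry. But no correction rule achieves a polynomial bound. At $\Lambda=m^2$, every rule needs $e^{\Omega(m)}$ corrections, whereas $O(m^3)$ suffice if satisfied samples may be read. To our knowledge, both the upper and the lower bounds are new.

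The upper bounds (Theorem 1) use Clarkson's observation [8] that a relaxed optimum violates a member of every optimal basis, and the exchangeability argument of [5], [18]. The new ingredient is a recursive schedule that discards some of the violated samples. The lower bounds (Theorem 2) force an algorithm to solve many rescaled copies of a smaller problem in turn. Recursions of this general kind go back to Klee and Minty [13], and they appear in lower bounds for algorithms with limited memory [3].

## II. Preliminaries and the Correction Model

We identify a sample $\Delta$ with the constraint that it defines. Its law is unknown to the algorithm, and the usual measurability conditions are understood. We assume only that some $x^*\in\mathcal X$ has $V(x^*)=0$.

An *error-driven algorithm* works in rounds. In each round it chooses an iterate $x\in\mathbb R^m$. Independent samples are drawn until one is violated by $x$. The algorithm then receives that entire constraint and the number of samples drawn. This counts as one *correction*, even if the next iterate equals $x$. The iterates may depend arbitrarily on $\mathcal X$, $p$, everything received so far, and internal randomness.

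The cost of a run is the number of corrections made before the first iterate with $V(x)\le p$. We define $M_n(m,p)$ as the infimum, over error-driven algorithms, of the supremum, over feasible problems, of the expected cost.

Let $\psi$ be a continuous convex objective on $\mathcal X$, with $\psi=0$ for pure feasibility. For points of $\mathcal X$, write $x\lhd y$ if $(\psi(x),\|x\|_2)$ is lexicographically smaller than $(\psi(y),\|y\|_2)$. The set $\{x:x\lhd y\}$ is convex. A finite list $S$ of closed convex constraints with a common point in $\mathcal X$ has a unique least feasible point, denoted by $\operatorname{opt}(S)$. A member of $S$ is a *support constraint* if its removal changes this point. We use the following standard fact.

*Lemma 1:* If $a_0,\dots,a_m\in\mathcal X$ all satisfy $a_j\lhd\operatorname{opt}(S)$, then some member of $S$ is violated by $a_j$ for at least two indices $j$. In particular, $S$ has at most $m$ support constraints.

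*Proof:* Suppose otherwise. By Radon's theorem, the points $a_0,\dots,a_m,\operatorname{opt}(S)$ split into two groups whose convex hulls share a point $z$. Each constraint is satisfied by all points of at least one group, so $z$ is feasible. One group omits $\operatorname{opt}(S)$, so $z\lhd\operatorname{opt}(S)$, a contradiction. For the last assertion, take as the $a_j$ the optima obtained by removing support constraints one at a time. □

## III. Algorithm for the Feasible Case

The algorithm keeps a list $S$ of constraints and a stack of points called *anchors*. Both are initially empty. Its parameters are ratios $\rho_k>1$ and batch sizes $B_k$, for $k=1,\dots,m$.

**Procedure** $\operatorname{Solve}(k,v)$:

1. If $k=0$ or $v\ge1$, return $\operatorname{opt}(S)$.
2. Compute $a=\operatorname{Solve}(k,\rho_kv)$.
3. Hold the iterate at $a$ for a *batch* of $B_k$ corrections. Add to $S$ those received constraints that are satisfied by every anchor on the stack, and discard the others.
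4. Push $a$ on the stack, compute $x=\operatorname{Solve}(k-1,v)$, pop $a$, and return $x$.

A *run* is one execution of $\operatorname{Solve}(m,p/2)$. Its output is used as the next iterate. If this iterate receives a correction, a new run starts from scratch.

The tree of calls is deterministic, and so is the number $W$ of batches in a run. Every call returns the current value of $\operatorname{opt}(S)$. If $V(a)=0$ in Step 3, the goal has been reached; for the analysis, we then let the run continue with an empty batch.

*Theorem 1:* Almost surely, all iterates lie in $\mathcal X$ and satisfy $\psi(x)\le\psi(x^*)$. With suitable parameters, the following bounds hold.

1) For arbitrary closed convex constraints and any integer $L\ge1$, the expected cost is at most

$$2m^2\binom{m+L}{m}^2(2/p)^{1/L}. \tag{4}$$

If $p\le1/(2m)$, the minimum of (4) over $L$ is at most $e^{C_0\phi}$.

2) For LMIs with fixed $m$ and $n$, the expected cost is $O(\Lambda^m/(\ln\Lambda)^{m-1})$ as $p\to0$.

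The proof uses a lemma on the effect of one batch.

*Lemma 2:* Consider a batch of size $B$ drawn at $a$, and let $x=\operatorname{opt}(S)$ at a fixed later moment of the run. Let $\mathcal E$ be the set of constraints violated by both $a$ and $x$, and by none of the anchors present when the batch was drawn. For $\rho>1$,

$$E\{\Pr(\mathcal E)\}\le\frac{E\{V(a)\}}{m\rho} \tag{5}$$

under either of the following conditions:

- (i) $B\ge m^2\rho W$;
- (ii) the constraints are LMIs of order at most $n$ and $B\ge Cm^2\rho\ln(2n)\ln(2m\rho)$, where $C$ is a suitable absolute constant.

*Proof:* Condition on the history before the batch. We may assume that $V(a)>0$.

(i) Generate all later batches as functions of the current iterate and of independent random seeds, and fix these seeds. Consider the enlarged run in which our batch has one extra sample.

From this batch on, $S$ takes at most $W$ values. By Lemma 1, at most $mW$ of the $B+1$ samples are ever support constraints. The enlarged run is symmetric in these samples. Hence the extra sample is ever a support constraint with probability at most $mW/(B+1)$.

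If it never is, induction along the run shows that deleting it changes no iterate. In that case it does not belong to $\mathcal E$: either it violates an anchor, or it is retained in the enlarged run and is satisfied by $x$. The extra sample is independent of the original run, and its law is that of $\Delta$ conditioned on being violated by $a$. This proves (5).

(ii) A symmetric matrix $F$ is negative semidefinite exactly when all coefficients of $\det(\lambda I-F)$ are nonnegative. Satisfaction of an LMI is thus described by at most $n$ polynomial inequalities of degree at most $n$ in $x$. By [11], the sets $\mathcal E$, as $x$ ranges over $\mathbb R^m$, have VC dimension at most $d=2m\log_2(8en^2)$.

For $\gamma\le1/2$, a sample of size $O((d/\gamma)\ln(1/\gamma))$ meets every set of such a family whose probability exceeds $\gamma$, except with probability $\gamma$ [4]. Apply this to the conditional law of the batch, with $\gamma=1/(2m\rho)$. No sample of the batch belongs to the actual set $\mathcal E$, since such a sample would have been retained. Hence the expectation of $\Pr(\mathcal E)/V(a)$ is at most $2\gamma$. □

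*Proof of Theorem 1:* Almost surely $x^*$ satisfies every received constraint, which gives the first assertion.

Choose each $B_k$ so that Lemma 2 applies with $\rho=\rho_k$. We claim that every call $\operatorname{Solve}(k,v)$ in a run returns a point with

$$E\{V(x)\}\le v. \tag{6}$$

We use induction on the order in which the calls return. The claim is trivial for $v\ge1$. For $v<1$ and $k\ge1$, it is inherited from the call in Step 4.

It remains to treat $k=0$. The stack then holds $m$ anchors $a_1,\dots,a_m$, listed from the oldest, and $x=\operatorname{opt}(S)$. The only members of $S$ that $a_j$ violates come from its own batch. Indeed, earlier members are satisfied because $a_j$ was their optimum, and later members because of the test in Step 3. So no member of $S$ is violated by two anchors.

Suppose that a constraint $\Delta$, satisfied by $x^*$, is violated by $x$ and by no anchor. Each anchor is the optimum of a sublist of $S$. Therefore all $m+1$ points $x,a_1,\dots,a_m$ strictly precede $\operatorname{opt}(S\cup\{\Delta\})$. No constraint of this list is violated by two of them, contrary to Lemma 1.

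Thus almost every constraint violated by $x$ is violated by some anchor. Classifying such constraints by the oldest violated anchor gives $V(x)\le\sum_j\Pr(\mathcal E_j)$, where $\mathcal E_j$ is the set of Lemma 2 for the batch at $a_j$.

Anchor $a_j$ was pushed by an enclosing call $\operatorname{Solve}(k_j,v_j)$ with $v_j\le v$. By induction, $E\{V(a_j)\}\le\rho_{k_j}v_j$. Lemma 2 gives $E\{\Pr(\mathcal E_j)\}\le v/m$, and (6) follows.

By Markov's inequality, each run returns a point with $V\le p$ with probability at least $1/2$. If a run makes at most $U$ corrections, the expected cost is therefore at most $2(U+1)$.

1) Take $\rho_k=\rho=(2/p)^{1/L}$ for all $k$. The number of batches in $\operatorname{Solve}(k,\rho^{-\ell})$ satisfies

$$W(k,\ell)=W(k,\ell-1)+1+W(k-1,\ell),\qquad W(0,\ell)=W(k,0)=0.$$

Hence $W=\binom{m+L}{m}-1$. With $B_k=\lceil m^2\rho W\rceil$, we get $U+1\le m^2\rho(W+1)^2$, which proves (4).

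Now let $p\le1/(2m)$. If $\Lambda\le m^2$, put

$$u=\ln(em^2/\Lambda),\qquad\text{so that }1\le u\le2\Lambda\text{ and }\phi=\sqrt{\Lambda u}. \tag{7}$$

For $L=\lceil\sqrt{\Lambda/u}\,\rceil\le m$, we have $\ln\binom{m+L}{m}\le L\ln(2em/L)=O(Lu)=O(\phi)$ and $\Lambda/L\le\phi$.

If $\Lambda\ge m^2$, take $L=\lceil\Lambda/m\rceil$. Then $\ln\binom{m+L}{m}\le m\ln(4e\Lambda/m^2)=O(\phi)$ and $\Lambda/L\le m\le\phi$. Since $\binom{m+L}{m}\ge m+1$, the logarithm of (4) is $O(\phi)$ in both cases.

2) Take $\rho_1=2$ and $\rho_k=\sqrt\Lambda$ for $k\ge2$. Condition (ii) allows $B_1=O(1)$ and $B_k=O(\sqrt\Lambda\ln\Lambda)$. Let $U_k$ be the largest number of corrections in a call $\operatorname{Solve}(k,v)$ with $v\ge p/2$. Unrolling Step 2 gives

$$U_k\le\left\lceil\frac{\ln(2/p)}{\ln\rho_k}\right\rceil(B_k+U_{k-1}),\qquad U_0=0.$$

So $U_1=O(\Lambda)$, and each further level multiplies this bound by $O(\Lambda/\ln\Lambda)$. □

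*Remark:* A stopping rule can be added as in [16]. Given $\beta\in(0,1/2)$, execute $\operatorname{Solve}(m,\beta p)$ once, and let $U$ bound its number of corrections. Accept the current iterate if it passes $\lceil p^{-1}\ln(U/\beta)\rceil$ consecutive samples. If this never happens, accept the output. By (6) and a union bound, the accepted point has $V\le p$ with probability at least $1-2\beta$.

## IV. Lower Bounds

*Theorem 2:*

1) For each fixed $m$, $M_2(m,p)=\Omega(\Lambda^m/(\ln\Lambda)^{m-1})$ as $p\to0$.

2) For $p\le1/(2m)$, $1+M_2(m,p)\ge c_0e^{c_0\phi}$. If also $\Lambda\le m^2$, the same bound holds for $M_1(m,p)$.

The hard problems have $\mathcal X=[-1,1]^m$ and are strictly feasible. Their uncertainty is uniform on a list of fewer than $1/p$ constraints, with repetitions allowed.

We construct problems whose constraints can only be discovered in a prescribed order. At a point proposed by the algorithm, a constraint that is not yet due will be either satisfied or masked by a more probable violated one. In this section, $\|\cdot\|$ is the maximum norm.

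### A. Ladders

Fix integers $Q\ge3$ and $K\ge1$. A *ladder* in $\mathbb R^m$ with parameters $(N,T,H)$ is a random list of constraints $f_i(x)\le0$, $i=1,\dots,N$, with the following structure.

- Each $f_i$ is the largest eigenvalue of an affine symmetric matrix function of order at most two.
- Each index has a fixed integer *height* $h_i\in[0,H]$.
- A fixed set of $T$ indices is *marked*. Each marked index carries an independent *secret*, uniform on $\{1,\dots,Q\}$. The function $f_i$ depends only on the secrets with index at most $i$.
- For every value of the secrets, all $f_i$ are negative at some common point of $(-1/2,1/2)^m$.

We require one more property. Fix any marked $t$, any values of the secrets before $t$, and any $x\in\mathbb R^m$. Then, with conditional probability at least $1-m/Q$, both of the following hold:

- **(a)** some $i\le t$ has $f_i(x)\ge2$;
- **(b)** for every $s>t$ with $f_s(x)>0$, some $i\le t$ has $f_i(x)\ge f_s(x)$ and $h_s-h_i\ge\min(s-t,K)$.

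In (b), we say that $i$ *masks* $s$. Since all $f_i$ may be multiplied by a common factor, it suffices to verify (a) with any fixed positive constant in place of $2$.

*Lemma 3:* Suppose that a ladder satisfies

$$Q\ge mT,\qquad2^K\ge N^2,\qquad N2^H<1/p. \tag{8}$$

Sample constraint $i$ with probability proportional to $2^{-h_i}$. Then every error-driven algorithm has expected cost at least $\lfloor T/16\rfloor/2$ for some value of the secrets.

*Proof:* Each constraint has probability greater than $p$, so an iterate with $V\le p$ must satisfy them all. Draw the secrets at random. We simulate the sampling process while exposing the secrets in order.

At the start of a round, the algorithm proposes $x$. Let $t$ be the first marked index with an unexposed secret, and expose that secret. Stop if there is no such $t$, or if $x$ violates no constraint $i\le t$. Otherwise let $i^*\le t$ be a violated constraint of least height. Call $s>t$ *light* if $h_s-h_{i^*}\ge\min(s-t,K)$.

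Now draw indices. If the drawn index is at most $t$ or is light, expose all secrets up to that index and answer truthfully. Treat any other index as satisfied, without examining it. The round ends at the first reported violation, and so no later than the first draw of $i^*$.

The simulation consults only exposed secrets. At the start of each round, the remaining secrets are therefore independent and uniform given the history. Call the round *bad* if (a) or (b) fails for its pair $(t,x)$. This has conditional probability at most $m/Q\le1/T$. In a round that is not bad, $x$ violates some $i\le t$, and every violated $s>t$ is light. Such a round agrees with the true process.

A light index $s$ is drawn before $i^*$ with probability at most $2^{-\min(s-t,K)}$, and it exposes at most $s-t$ further secrets. The expected number of secrets exposed in one round is thus at most

$$1+\sum_{j=1}^Nj\,2^{-\min(j,K)}\le3+N^22^{-K}\le4.$$

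During the first $\lfloor T/16\rfloor$ rounds, all secrets become exposed with probability at most $1/4$, and a bad round occurs with probability at most $1/16$. Outside these events, the first $\lfloor T/16\rfloor$ iterates of the true process all have $V>p$. Averaging over the secrets completes the proof. □

The law in Lemma 3 is uniform on the list that repeats constraint $i$ exactly $2^{H-h_i}$ times. By (8), this list has fewer than $1/p$ entries.

### B. Construction of Ladders

*Lemma 4:* For every $T\ge1$, there is a ladder in $\mathbb R$ with parameters $(T,T,T)$.

*Proof:* Start with $I_0=[-1/4,1/4]$. Place $Q$ disjoint closed intervals of equal positive length in $I_{t-1}$. Secret $t$ selects one of them, and $I_t=[c_t-r_t,c_t+r_t]$ is its middle half. Put $f_t(x)=|x-c_t|-r_t$ and $h_t=t$.

With probability at least $1-1/Q$, a given $x$ lies outside the selected interval, so $f_t(x)\ge|x-c_t|/2\ge r_t$. For $s>t$, we then have $f_s(x)\le|x-c_t|+r_t\le3f_t(x)$. After $f_t$ is replaced by $3^{-t}f_t$, constraint $t$ gives (a) and masks every later constraint. All constraints are negative at $c_T$. □

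The next two constructions arrange $b$ independent copies of a given ladder in sequence. They share two devices.

*Relaxed copies.* The secrets have finitely many values. Hence there are constants $G,\lambda>0$ such that, for all these values, $f_i(\xi)\le G(1+\|\xi\|)$ and all $f_i$ are negative on a closed cube of half-side $\lambda$ in $(-1/2,1/2)^m$. Fix one such *feasible cube* for each value of the secrets. A relaxed copy consists of the functions $f_i(\xi)-\tau$, where $\xi$ and $\tau$ are affine in the new variables. It has three immediate properties.

- **(R1)** If $\tau\ge G(1+\|\xi\|)$, the whole copy is satisfied.
- **(R2)** If $\tau\ge0$ and (b) holds at $\xi$, then (b) holds within the copy.
- **(R3)** If $\tau\le1$ and (a) holds at $\xi$, then some member $i\le t$ of the copy has value at least $1$.

*Guards.* The new list begins with fixed unmarked constraints of height $0$, called guards. They include the inequalities that bound every coordinate by $1$ in absolute value. All other constraints have height at least $K$.

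For a small $\omega\in(0,1/4]$, call a point *inside* if it is within distance $\omega$ of the set defined by the guards. At any other point $z$, the largest guard is at least a positive constant times $1+\|z\|$. This follows from compactness for $\|z\|\le2$, and from the coordinate bounds otherwise. All constraints grow at most linearly. Thus, as a last step, we can multiply the guards by a constant so large that they give (a) and (b) at every point that is not inside. Only inside points need to be checked.

The first construction adds one variable and increases the height in proportion to $b$.

*Lemma 5:* For any $b\ge1$, a ladder in $\mathbb R^m$ with parameters $(N,T,H)$ yields a ladder in $\mathbb R^{m+1}$ with

$$N'=b(N+1)+2m+3,\qquad T'=b(T+1),\qquad H'=H+(b+1)K.$$

*Proof:* The variables are $(x,y)$. Besides the coordinate bounds, we use the guard

$$\begin{bmatrix}1&x_1\\x_1&y\end{bmatrix}\succeq0.$$

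Inside points satisfy $y-x_1^2\ge-4\omega$.

Put $D_0=[-1/4,1/4]^m$ and define phases $j=1,\dots,b$ as follows. In the projection of the cube $D_{j-1}$ on the first axis, place $Q$ disjoint closed intervals of half-length $d_j>0$. A new secret selects one of them, $I_j$, with midpoint $c_j$. Let $z_j$ be the center of $D_{j-1}$ with its first coordinate replaced by $c_j$. Choose $r_j\in(0,d_j]$ so small that

$$\frac{d_j^2}{4r_j^2}\ge1+G\left(1+\frac3{r_j}\right), \tag{9}$$

and set

$$\xi_j=\frac{x-z_j}{r_j},\qquad\tau_j=\frac14+\frac{y-2c_jx_1+c_j^2}{4r_j^2}.$$

Phase $j$ begins with the *key* $\eta_j(\tau_j-1/2)$. It carries the new secret and has height $H+(j+1)K$. It is followed by a fresh relaxed copy $f_i(\xi_j)-\tau_j$, with heights $K+h_i$. Let $D_j$ be the set of $x$ for which $\xi_j$ lies in the feasible cube of this copy.

The cubes $D_j$ are nested, and so are the intervals $I_j$. All their sizes can be fixed independently of the secrets. Choose the constants $\eta_j>0$ successively so that, on $\|(x,y)\|\le2$, key $j$ is at most $1$ and at most $\eta_i/2$ for every $i<j$. Finally, take $4\omega\le r_b^2$.

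For $x\in D_b$ and $y=x_1^2+r_b^2/2$, we have $0<\tau_j<1/2$ for every $j$. All constraints are negative at this point, which lies in the required open cube.

At an inside point, $\tau_j\ge(x_1-c_j)^2/(4r_j^2)\ge0$ and $\|\xi_j\|\le3/r_j$. By (9) and (R1),

$$x_1\notin I_j\quad\Longrightarrow\quad\tau_j\ge1\text{ and copies }j,\dots,b\text{ are satisfied}. \tag{10}$$

We now verify (a) and (b) at an inside point.

Suppose first that $t$ is key $j$. With probability at least $1-1/Q$, we have $x_1\notin I_j$. By (10), key $j$ has value at least $\eta_j/2$, and the only later constraints that can be violated are keys. Key $j$ masks them all.

Suppose next that $t$ belongs to copy $j$. The earlier secrets determine $\xi_j$ and $\tau_j$. With probability at least $1-(m+1)/Q$, the old ladder satisfies (a) and (b) at $\xi_j$, and $x_1\notin I_{j+1}$ if $j<b$. Later copies are then satisfied by (10), and later members of copy $j$ are covered by (R2). If $\tau_j\le1$, (R3) gives a member of copy $j$, no later than $t$, with value at least $1$. Otherwise key $j$ has value at least $\eta_j/2$. In both cases, this constraint gives (a) and masks all later keys. □

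The second construction adds $2b$ variables, but its increase in height does not depend on $b$.

*Lemma 6:* For any $b\ge1$, a ladder in $\mathbb R^m$ with parameters $(N,T,H)$ yields a ladder in $\mathbb R^{m+2b}$ with

$$N'=b(N+Q+5)+2m,\qquad T'=b(T+1),\qquad H'=H+2K.$$

If the original constraints are scalar linear inequalities, so are the new ones.

*Proof:* The variables are $x\in\mathbb R^m$ and $y_1,\dots,y_b\in\mathbb R^2$. Let $\Pi$ be a regular $Q$-gon inscribed in the circle of radius $1/4$ about the origin. Besides the coordinate bounds, the guards are the $bQ$ edge inequalities expressing $y_j\in\Pi$.

For a vertex $w$, the function $w^T(w-y)$ is nonnegative on $\Pi$ and vanishes there only at $y=w$. By compactness, there is $d\in(0,1]$ such that, at every point of $\Pi$, at most one of these $Q$ functions is smaller than $d$.

Put $D_0=[-1/2,1/2]^m$. In phase $j$, let $\xi_j=\xi_j(x)$ translate and dilate $D_{j-1}$ onto $D_0$. Let $D_j$ be the preimage of the feasible cube of a fresh copy of the ladder. There is a constant $Z$ such that $\|\xi_j\|\le Z$ for all $j$, all secrets, and $\|x\|\le2$. Choose $A\ge1$, and then $\omega$, so that

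$$Ad\ge2+G(1+Z),\qquad3\omega bA^b\le1.$$

A new secret selects a vertex $w_j$. Define

$$\tau_0=0,\qquad\tau_j=A\big(w_j^T(w_j-y_j)+\omega\big).$$

Phase $j$ begins with the key $\tau_j/A-\tau_{j-1}-2\omega$. It carries the new secret and has height $H+2K$. It is followed by the copy $f_i(\xi_j)-\tau_j$, with heights $K+h_i$.

Take $x\in D_b$, and take each $y_j$ in the interior of $\Pi$, so close to $w_j$ that $0<\tau_j<2A\omega$. All constraints are negative at this point, which lies in the required open cube.

At an inside point, $0\le\tau_j\le A$, and the following facts hold.

1. For all but at most one choice of $w_j$, we have $\tau_j\ge Ad$. Copy $j$ is then satisfied, by (R1).
2. Every key has value at most $1$. If key $j+1$ is violated, then $\tau_j<1$.
3. If $\tau_j>1$, one of the keys $1,\dots,j$ has value at least $\omega$. Otherwise $\tau_i<A\tau_{i-1}+3A\omega$ for all $i\le j$, which gives $\tau_j<3\omega jA^j\le1$.

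Suppose that $t$ is key $j$. With probability at least $1-b/Q$, we have $\tau_i\ge Ad$ for all $i\ge j$. By Facts 1 and 2, no later constraint is violated, so (b) holds. Fact 3 gives (a).

Suppose that $t$ belongs to copy $j$. With probability at least $1-(m+b)/Q$, the old ladder satisfies (a) and (b) at $\xi_j$, and $\tau_i\ge Ad$ for all $i>j$. Property (a) follows from (R3) if $\tau_j\le1$, and from Fact 3 otherwise. The only later constraints that can be violated are members of copy $j$, covered by (R2), and key $j+1$. If that key is violated, then $\tau_j<1$ by Fact 2. The constraint supplied by (R3) has value at least $1$ and height at most $H+K$, so it masks the key. □

### C. Choice of the Parameters

*Proof of Theorem 2:* In these constructions, $T$ and the dimension do not depend on $Q$ or $K$, and $N$ does not depend on $K$. We can therefore choose $Q$ first, and then $K=\lceil2\log_2N\rceil$, to meet the first two conditions in (8). The third condition reads $\ln(N2^H)<\Lambda$. When it holds, Lemma 3 shows that one plus the expected cost is at least $T/32$. Adding unused variables does not affect this conclusion.

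1) Start from Lemma 4 with $\lfloor\Lambda/2\rfloor$ constraints. Apply Lemma 5 a total of $m-1$ times, with $b=\lfloor\alpha\Lambda/\ln\Lambda\rfloor$ and $0<\alpha\le1$. Then $K=O(\ln\Lambda)$ and $H\le\Lambda/2+O(\alpha\Lambda+\ln\Lambda)$, with constants depending only on $m$. For small fixed $\alpha$ and large $\Lambda$, condition (8) holds, and

$$T\ge\lfloor\Lambda/2\rfloor\,b^{m-1}=\Omega\!\left(\Lambda^m/(\ln\Lambda)^{m-1}\right).$$

2) By decreasing $c_0$, we may assume that $\phi$ exceeds any given absolute constant.

*Case $\Lambda\le m^2$.* Let $u$ be as in (7). Since $\phi\le\min(m,\sqrt2\Lambda)$, both $m$ and $\Lambda$ are large. For a small absolute constant $\alpha\le1/4$, put

$$b=\lceil e^{\alpha u}\rceil,\qquad\ell=\lceil\alpha\sqrt{\Lambda/u}\,\rceil.$$

Apply Lemma 6 a total of $\ell$ times to the empty ladder in $\mathbb R$. All resulting constraints are linear. The dimension is

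$$m'=1+2b\ell\le1+6(\alpha m+\sqrt m)\le m.$$

We have $b^\ell\le T\le2b^\ell$ and $m'\le3b^\ell$, so we may take $Q=6b^{2\ell}$. Then $\ln N=O(\ell\ln b)$ and $H=2K\ell$. Using $1\le u\le2\Lambda$, we obtain

$$\ln(N2^H)=O(\ell^2\ln b)=O(\alpha\Lambda+1).$$

This is less than $\Lambda$ when $\alpha$ is small and $\Lambda$ is large. Finally, $T\ge b^\ell\ge e^{\alpha^2\phi}$.

*Case $\Lambda\ge C_1m^2$, with $C_1$ a large absolute constant.* Put $b=\lfloor\sqrt\Lambda/m\rfloor$. Start from Lemma 4 with $b$ constraints, and apply Lemma 5 a total of $m-1$ times. Then $\ln N=O(m\ln b)$ and $\ln(N2^H)=O(m^2b\ln b)$. For large $C_1$, this is less than $m^2b^2\le\Lambda$. Moreover, $T\ge b^m=e^{\Omega(\phi)}$.

*Case $m^2<\Lambda<C_1m^2$.* Here $\phi=\Theta(m)$. The cost can only increase as $p$ decreases, so the first case, applied at $\Lambda=m^2$, gives the claim. □

Theorems 1 and 2 together prove (2) and (3).

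## V. Applications

### A. Finite Uncertainty Sets

Let $\Delta$ be uniform on a list of at most $N_v$ constraints, and take $p=1/(2N_v)$. With probability one, the algorithm of Section III reaches an exact minimizer of $\psi$ under all the constraints after finitely many corrections. This holds even when the feasible set is a single point.

For fixed $m$ and $n\ge2$, the expected number of corrections is

$$O\!\left(\frac{(\ln N_v)^m}{(\ln\ln N_v)^{m-1}}\right).$$

Theorem 2, with $p=1/N_v$, shows that this order is optimal among error-driven algorithms.

### B. Uncertain Linear Inequalities

Consider a method that reads every sample and uses $x_k=\operatorname{opt}(\Delta^1,\dots,\Delta^k)$. Its iterate also changes only at violated samples. By Lemma 1 and the usual exchangeability argument [5], [18], sample $k$ is violated with probability at most $m/k$.

After $\lceil2m/p\rceil$ samples, this method has made $O(m(1+\Lambda))$ corrections on average, and $V\le p$ with probability at least $1/2$. With restarts, its expected cost is $O(m(1+\Lambda))$.

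For linear inequalities and $p=e^{-m^2}$, this cost is $O(m^3)$. By Theorem 2, every error-driven algorithm needs $e^{\Omega(m)}$ corrections in the worst case. This includes constraint generation that keeps all violated samples forever. Ignoring the satisfied samples can therefore cost an exponential factor.

### C. Quadratic Stability of Interval Plants

Let $A(\Delta)=A_0+\Delta$ have order $\nu\ge2$, with $|\Delta_{ij}|\le\Sigma_{ij}$. We seek $P$ such that $I\preceq P\preceq\kappa I$ and $A(\Delta)^TP+PA(\Delta)\preceq0$ for all $\Delta$.

For each vector $w$, the maximum of $w^TP\Delta w$ is attained at $\Delta_{ij}=\sigma_i\sigma'_j\Sigma_{ij}$ for suitable signs $\sigma_i,\sigma'_j$. It therefore suffices to sample these at most $4^\nu$ vertices, as in [1].

Here $m=\nu(\nu+1)/2$ and $\Lambda=\Theta(\nu)$. Whenever a solution exists, Theorem 1 finds one after $\exp(O(\sqrt{\nu\ln\nu}))$ corrections on average. This bound does not depend on $\kappa$, on the data, or on any stability margin. The number of samples tested may still be exponential in $\nu$.

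## VI. Conclusion

Strong feasibility is not needed to bound the number of corrections of an error-driven algorithm. Without it, the optimal number is $\Theta(\Lambda^m/(\ln\Lambda)^{m-1})$ for fixed dimension and fixed LMI order at least two, and it is given by (3) in general. In particular, no improvement of the correction rule can give a bound polynomial in $m$ and $\Lambda$.

These results count corrections in a black-box model, not samples or arithmetic operations. The hard problems have extremely small feasible sets, as they must in view of the center-of-gravity bound. Two questions remain open: the exact order for scalar linear inequalities in fixed dimension, and the best constants in the exponents of (3).
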